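\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=false, pdfborder={0 0 0}]{hyperref}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rol}{r_{\mathrm{ol}}}
\newcommand{\rcbf}{r_{\mathrm{cbf}}}
\newcommand{\rmax}{r_{\max}}

\begin{document}
\title{Safe Perception-Based Control with Finite History: Order-Optimal\\ Risk Exponents with and without Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
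\maketitle

\begin{abstract}
We study how safe a perception-based controller can be when it receives a noisy frame every $\tau$ seconds and its input depends only on the last $K$ frames. We assume known control-affine dynamics, a compact convex input set, a finite horizon, and a uniformly distributed initial state. The frames have independent noise, carry information $O(1/\sigma^2)$ about the state, and admit an unbiased sub-Gaussian state estimate of accuracy $\sigma$. For small $\sigma$ and $\tau$, we determine the logarithm of the smallest possible failure probability up to task-dependent constant factors, outside borderline cases of zero margin. If sensing is needed and a time-varying control barrier function certifies all initial states, this probability is $\exp(-\Theta(1/(\tau\sigma^2)))$ for every $K$. If every initial state can be kept safe but no such function exists, as can happen in front of a single obstacle, it is $\exp(-\Theta(\sqrt K/\sigma+K^2\tau/\sigma^2))$ for $K\tau$ up to the horizon. In this setting, a barrier function is therefore necessary and sufficient for faster sampling to drive the risk to zero at fixed $K$. Without one, faster sampling can make the best frame-by-frame controller less safe. Our impossibility results cover discontinuous, time-varying, and randomized controllers that act on raw measurements. We also show that the largest tolerable worst-case estimation error has order $1$ in the first case and $K\tau$ in the second.
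\end{abstract}

\section{Introduction}

Many autonomous systems compute their inputs from the latest camera or LiDAR frame, or from a short stack of frames. Each frame is noisy, so that safety can only be guaranteed with some probability. Yang, Pappas, Mangharam, and Lindemann~\cite{yang} gave such a guarantee for unknown noise distributions. They bound the error of a perception map by conformal prediction and pass the bound to a sampled-data controller built on a measurement robust control barrier function~\cite{dean}.

Their design assumes that a control barrier function (CBF) is available, and it uses one frame at a time. They name the use of past observations as future work. This leaves open what the smallest achievable failure probability is, and how much it can be reduced by sampling faster or by remembering more. It also leaves open whether the CBF is only a convenient proof device. Adversarial measurement errors are known to defeat memoryless feedback near an obstacle~\cite{sanfelice}, but one might expect independent random errors to average out at a high frame rate.

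In this paper, we show that the value of history is decided by whether a CBF exists. We work with known control-affine dynamics, compact convex inputs, a finite horizon $T$, and a uniformly distributed initial state. The sensor has independent noise of level $\sigma$, meaning that a frame carries information $O(1/\sigma^2)$ and yields an unbiased sub-Gaussian estimate of accuracy $\sigma$. Let $\alpha^*$ be the smallest failure probability among all controllers that use the last $K\le T/\tau$ frames at sampling period $\tau$. For feasible tasks that require sensing, for small $\sigma$ and $\tau$, and outside borderline cases of zero margin, we prove that
\begin{align}\label{eq:law}
\log\frac1{\alpha^*}\;\asymp\;
\begin{cases}
\dfrac{1}{\tau\sigma^2} & \text{if a CBF certifies all initial states,}\\[3mm]
\dfrac{\sqrt K}{\sigma}+\dfrac{K^2\tau}{\sigma^2} & \text{otherwise.}
\end{cases}
\end{align}
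The sampling period appears in the denominator in the first case and in the numerator in the second. The reason is that noise makes every controller with short history act, on average, like a continuous feedback law. Without a CBF, each such law has an unsafe trajectory, and the closed loop follows it with a probability that we can bound from below.

Our contributions, under the above assumptions on the task, are as follows:
\begin{itemize}
\item We prove that no controller beats \eqref{eq:law}, however it processes the raw frames. The proof associates a Lipschitz state feedback with any controller of short history, and uses a small-ball inequality that needs no nondegeneracy assumption;
\item We design sampled-data controllers that attain \eqref{eq:law} and use no knowledge of the noise distribution beyond its level and information bound;
\item We determine the order of the largest worst-case estimation error, such as a conformal radius, that can be tolerated. We also show that, without a CBF, the risk of frame-by-frame control stays bounded away from zero as $\tau\to0$ for every sensor whose law is Lipschitz in total variation.
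\end{itemize}

\section{Related Work}

\textbf{Safe perception-based control:}
Guarantees for learned perception maps have been derived from uniform error bounds~\cite{dean,deanrecht} and from conformal prediction~\cite{yang,jahanshahi}. Exit probabilities of barrier-based controllers under state estimation are bounded in~\cite{lin,zhao}, and memory-augmented CBFs are proposed in~\cite{malik} to reduce sensitivity to noise. These works analyze particular designs. Information-theoretic limits on the reward attainable with a given sensor are derived in~\cite{majumdar}. The limit in the second case of \eqref{eq:law} has a different cause, since the same sensor permits a much smaller risk once the history is long.

\textbf{Discontinuous feedback under measurement errors:}
The closest earlier results concern worst-case errors. Ledyaev and Sontag~\cite{ledyaev} showed that a stabilizing feedback is robust to small measurement errors under arbitrarily fast sampling only if a smooth control Lyapunov function exists, and that such a function yields a robust feedback. Without one, errors proportional to the sampling period can still be tolerated~\cite{sontag,clarke}. In~\cite{sanfelice}, arbitrarily small adversarial errors are shown to defeat state feedback in obstacle avoidance, and hysteresis is proposed as a remedy. Lamport~\cite{lamport} argued by continuity that a discrete decision cannot be guaranteed in bounded time, and that random noise does not change this. We build on these insights. To our knowledge, matching bounds on the failure probability under independent noise, and their dependence on the history length, are new.

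\textbf{Converse barrier theorems and action chunking:}
Converse theorems construct barrier functions from safe closed loops~\cite{maghenem,mestres}, while Artstein's argument~\cite{artstein} turns a certificate into a continuous feedback. Our Lemma~\ref{lem:cbf} is an elementary finite-horizon version of these facts. In robot learning, executing sequences of actions is known to reduce switching between modes~\cite{chi} and can provably prevent imitation errors from compounding~\cite{zhang}. Our results quantify a benefit of such commitment that is present even when nothing has to be learned.

\section{Preliminaries and Problem Formulation}
We write $\|\cdot\|$ for the Euclidean norm, $\KL$ for relative entropy, and $\TV$ for total variation distance. The symbols $c,C$ denote positive constants that may change from line to line. They depend only on the task and on the number $A$ introduced below, and never on $K$, $\tau$, $\sigma$, or the controller. The same holds for the thresholds $H_0,\sigma_0,\tau_0$. We write $a\asymp b$ if $cb\le a\le Cb$.

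\subsection{System Model}
The system is
\begin{align}\label{eq:system}
\dot x(t)=f(x(t))+g(x(t))u(t)=:F(x(t),u(t)),\qquad x(t)\in\R^n,\quad u(t)\in\U,
\end{align}
where $\U\subset\R^m$ is compact and convex, and $f,g$ are continuously differentiable and bounded, with bounded derivatives. Let $\bar F>0$ bound $\|F\|$, and let $L$ be a Lipschitz constant of $F$ in $x$. The safe set is $\mathcal C:=\{x\mid h(x)\ge0\}$ for an $L_h$-Lipschitz function $h$. The initial state is uniformly distributed on a compact convex set $\X_0$ with nonempty interior, and the horizon is $T>0$. We call $(f,g,\U,h,\X_0,T)$ the \emph{task}. We fix a closed ball $\X$ that contains all states reachable from $\X_0$ within time $2T$.

At time $t_k:=k\tau$, $k=0,1,\dots$, the sensor returns a frame $y_k\in\R^l$. Given the past, this frame has law $P_{x(t_k)}$, where $x\mapsto P_x$ is a Markov kernel. A perception map $\hat q:\R^l\to\R^n$ produces the estimate $\hat x_k:=\hat q(y_k)$. We describe the noise level $\sigma>0$ by two conditions, required for all $x,x',\theta\in\R^n$:
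\begin{align}
&P_{x'}\ll P_x\quad\text{and}\quad\int\Big(\frac{dP_{x'}}{dP_x}\Big)^2dP_x\le\exp\Big(\frac{A\|x-x'\|^2}{\sigma^2}\Big),\tag{A1}\label{A1}\\
&\int\exp\big(\theta^\top(\hat q(y)-x)\big)P_x(dy)\le\exp\Big(\frac{\sigma^2\|\theta\|^2}{2}\Big).\tag{A2}\label{A2}
\end{align}
Condition \eqref{A1} says that one frame cannot distinguish states that are much closer than $\sigma$. By Jensen's inequality, it implies $\KL(P_{x'}\|P_x)\le A\|x-x'\|^2/\sigma^2$. Condition \eqref{A2} says that the estimate is unbiased and accurate to order $\sigma$.

\begin{remark}
The sensor $y=x+\sigma\xi$ with standard Gaussian $\xi$ satisfies both conditions with $A=1$. The noise may also be skewed and state-dependent. For instance, let $y=x+\sigma\xi/\sqrt2+e(x,\omega)$, where $\omega$ is independent of $\xi$, and $e$ has mean zero, has norm at most $\sigma/\sqrt2$, and is $L_e$-Lipschitz in $x$. Then \eqref{A2} follows from Hoeffding's lemma, and \eqref{A1} holds with $A=2(1+L_e)^2$ because its left side is jointly convex in the two laws.
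\end{remark}

\subsection{Safe Perception-Based Control Problem with Finite History}
A controller has \emph{history $K$} if, for $t\in[t_k,t_{k+1})$, its input $u(t)\in\U$ is a measurable function of $t$, of those frames $y_{k-K+1},\dots,y_k$ that have a nonnegative index, and of a random seed. The seed is independent of the initial state and of the sensor noise. A controller that ignores the seed is \emph{deterministic}.

No continuity is assumed, and the controller need not use $\hat q$. For $K=1$, the class contains the controller of~\cite{yang} whenever the nominal input is a function of time and the current frame. For larger $K$, it contains frame stacking and action chunking. The history counts every frame that the input depends on. A persistent internal state, such as a latch or a recursive observer, therefore corresponds in general to a history that spans the whole horizon.

\begin{myprob}\label{problem}
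The risk of a controller is $\Prob(x(t)\notin\mathcal C\text{ for some }t\in[0,T])$. Given a task and a sensor, determine the infimum $\alpha^*(K,\tau)$ of the risk over all controllers with history $K$ and sampling period $\tau$.
\end{myprob}

\subsection{Safety Margins via Control Barrier Functions}
We use CBFs~\cite{ames} in their time-varying form~\cite{lindemann}.

\begin{mydef}\label{def:cbf}
A continuously differentiable $b:[0,T]\times\R^n\to\R$ is a CBF with margin $r\in\R$ if $b(0,\cdot)>0$ on $\X_0$ and, for some strictly increasing $\beta$ with $\beta(0)=0$, every $(t,x)$ with $b(t,x)\ge0$ satisfies
\begin{align*}
h(x)\ge r\qquad\text{and}\qquad\max_{u\in\U}\big[\partial_tb(t,x)+\nabla_xb(t,x)^\top F(x,u)\big]>-\beta(b(t,x)).
\end{align*}
We let $\rcbf$ be the supremum of all $r$ for which a CBF with margin $r$ exists.
\end{mydef}
The strict inequality plays the role of the robustness term in~\cite{dean,yang}. Next, let $r(x_0,u):=\min_{t\le T}h(x(t))$ be the margin of the trajectory that starts at $x_0$ under an input signal or feedback law $u$. Taking suprema over input signals, define
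\begin{align*}
\rol:=\sup_u\min_{x_0\in\X_0}r(x_0,u),\qquad\rmax:=\inf_{x_0\in\X_0}\sup_ur(x_0,u).
\end{align*}
Thus $\rol<0$ means that sensing is needed, and $\rmax>0$ means that the task is feasible with exact state information. A \emph{Lipschitz feedback} is a map $\kappa:[0,T]\times\R^n\to\U$ that is measurable in $t$ and Lipschitz in $x$, uniformly in $t$.

\begin{mylem}\label{lem:cbf}
It holds that $\rcbf=\sup_\kappa\min_{x_0\in\X_0}r(x_0,\kappa)$, where $\kappa$ ranges over all Lipschitz feedbacks. In particular, $\rol\le\rcbf\le\rmax$.
\end{mylem}
\begin{proof}
See Appendix.
\end{proof}
Both inequalities can be strict, as the examples in Section~\ref{sec:case} show.

\section{Optimal Risk of Perception-Based Control with Finite History}

There are two difficulties in solving Problem~\ref{problem}. First, a limit has to hold for every controller, including one that infers its own past decisions from the motion visible in its frames. Second, a matching controller has to work even when the noise is much larger than the distance traveled within its history. Throughout, $H:=K\tau$ is the duration of the history.

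\subsection{A Limit for All Controllers}
We will show the controller frames taken at states near a chosen trajectory, and ask that its random inputs track their means. We have no information about the covariances of these inputs, which may be degenerate and may vary in time. Small deviation theorems for identically distributed steps~\cite{mogulskii} therefore do not apply, and we use the following inequality. Its proof combines exponential tilting with the rounding argument of B\'ar\'any and Grinberg~\cite{barany}.

\begin{mylem}\label{lem:ball}
For each $m$ there is a constant $C_m$ with the following property. Let $Y_{-1},Y_0,\dots,Y_{N-1}$ be independent, and let $D_j=\psi_j(Y_{j-1},Y_j)\in\R^m$ satisfy $\E D_j=0$ and $\|D_j\|\le1$. Then, for all $R\ge1$,
\begin{align*}
\Prob\Big(\max_{j<N}\|D_0+\dots+D_j\|\le C_mR\Big)\ge\exp\big(-C_m(1+N/R^2)\big).
\end{align*}
\end{mylem}
\begin{proof}
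See Appendix.
\end{proof}

For a deterministic controller and a fixed initial state, the trajectory $x$ is a function of the string of frames that is fed to the controller. The next result finds many plausible strings for which $x$ follows a Lipschitz feedback.

\begin{mypro}\label{prop:feedback}
There is $H_0>0$ such that the following holds for any sensor and any deterministic controller with $H\le H_0$. There is a Lipschitz feedback $\kappa$ such that, for every $x_0\in\X_0$ and $R\ge1$, there are points $\tilde z_0,\tilde z_1,\dots$ and a set $G$ of strings of at most $2T/\tau$ frames, covering $[0,T)$, with
\begin{align}\label{eq:Gprob}
\Big(\bigotimes\nolimits_kP_{\tilde z_k}\Big)(G)\ge\exp\Big(-C\Big(1+\frac1{HR^2}\Big)\Big).
\end{align}
For every string in $G$, the trajectory $x$ from $x_0$ satisfies
\begin{align}\label{eq:Gclose}
\max_{t\le T}\|x(t)-z(t)\|\le CRH\qquad\text{and}\qquad\max_k\|x(t_k)-\tilde z_k\|\le CRH,
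\end{align}
where $z$ is the trajectory of $\kappa$ from $x_0$. Under \eqref{A1}, the Lipschitz constant of $\kappa$ is at most $C\sqrt K/\sigma$.
\end{mypro}
\begin{proof}
See Appendix.
\end{proof}
Note that $\kappa$ depends only on the time and the current state, although the controller has memory. This is what allows us to apply Lemma~\ref{lem:cbf}. If $\rcbf<0$, some trajectory of $\kappa$ is unsafe. A narrow tube around it is hard to stay in, while a wide tube makes the frames implausible. Balancing the two effects gives part (b) below.

\begin{mypro}\label{prop:lower}
Let \eqref{A1} hold with $\sigma\le1$, and let $\tau\le\min\{1,T\}$ and $K\ge1$.
\begin{enumerate}
\item[(a)] If $\rol<0$, then $\alpha^*(K,\tau)\ge\exp(-C/(\tau\sigma^2))$.
\item[(b)] If $\rcbf<0$, then $\alpha^*(K,\tau)\ge\exp\big(-C(\sqrt K/\sigma+K^2\tau/\sigma^2)\big)$.
\end{enumerate}
\end{mypro}
\begin{proof}
See Appendix.
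\end{proof}

\subsection{Sampled-Data Controller using a Library of Plans}\label{sec:controller}
We now assume $\rmax>0$ and design a controller that needs no CBF. Set $\gamma:=\rmax/(4L_h)$ and $\eta:=\gamma e^{-LT}/4$. For each point of a finite $\eta$-net of $\X_0$, choose an input signal $u_i$ whose trajectory $z_i$ from that point has margin at least $\rmax/2$. We call $(u_i,z_i)$ a \emph{plan}. Every state within distance $2\gamma$ of some $z_i(t)$ is safe. For a parameter $\lambda>0$, define
\begin{align*}
w_i(t,x):=\exp\Big(-e^{-Lt}\sqrt{1+\lambda^2\|x-z_i(t)\|^2}\Big),\qquad W:=\sum_iw_i,\qquad\pi_i:=\frac{w_i}{W}.
\end{align*}

Fix $\epsilon\in(0,1/2]$, let $\ell:=\lceil\epsilon K\rceil$, and define the decision times
\begin{align*}
s_0:=(\ell-1)\tau,\qquad s_{j+1}:=s_j+(K-\ell+1)\tau.
\end{align*}
Before $s_0$, the controller applies a fixed input. At time $s_j$, it computes the mean $\bar x_j$ of the last $\ell$ estimates, uses its seed to draw an index $i_j$, and follows that plan:
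\begin{align}\label{eq:controller}
\Prob(i_j=i\mid\text{past})=\pi_i(s_j,\bar x_j),\qquad u(t):=u_{i_j}(t)\quad\forall t\in[s_j,s_{j+1}).
\end{align}
This controller has history $K$. With $\bar\sigma:=\sigma/\sqrt\ell$, we select
\begin{align}\label{eq:lambda}
\lambda:=\epsilon H/\bar\sigma^2\quad\text{if }H\ge\bar\sigma/\epsilon,\qquad\quad\lambda:=\epsilon^3/\bar\sigma\quad\text{otherwise}.
\end{align}
Since a barrier function may not exist, we bound the probability density of the state instead. This is in the spirit of Rantzer's density functions~\cite{rantzer}.

\begin{mylem}\label{lem:density}
Let \eqref{A1} and \eqref{A2} hold, and let $\rho_j$ be the density of $x(s_j)$ under \eqref{eq:controller} and \eqref{eq:lambda}. If $s_{j+1}\le T$ and $\rho_j\le B\,W(s_j,\cdot)$ almost everywhere, then almost everywhere
\begin{align*}
\rho_{j+1}\le B\,e^{(nL+C_1\epsilon\lambda)H}\,W(s_{j+1},\cdot),
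\end{align*}
where $C_1$ depends only on the task and $A$, and not on $\epsilon$.
\end{mylem}
\begin{proof}
See Appendix.
\end{proof}
Away from all plans, $W$ is of size $e^{-c\lambda}$. For small $\epsilon$, the lemma shows that the density cannot grow enough over the horizon to offset this.

\begin{mypro}\label{prop:upper}
There are $\sigma_0,\tau_0>0$ such that the following holds under \eqref{A1} and \eqref{A2} for $\sigma\le\sigma_0$ and $\tau\le\tau_0$.
\begin{enumerate}
\item[(a)] If $\rcbf>0$, then $\alpha^*(1,\tau)\le\exp(-c/(\tau\sigma^2))$.
\item[(b)] If $\rmax>0$ and $1\le K\le T/\tau$, then $\alpha^*(K,\tau)\le\exp\big(-c(\sqrt K/\sigma+K^2\tau/\sigma^2)\big)$.
\end{enumerate}
The controllers that achieve these bounds depend on the sensor only through $\hat q$, $\sigma$, and $A$.
\end{mypro}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Optimal Risk and Tolerable Estimation Error}
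The two sets of bounds match, which gives our main result.

\begin{mythm}\label{thm:main}
For every task and every $A$, there are $\sigma_0,\tau_0>0$ such that the following holds for all sensors that satisfy \eqref{A1} and \eqref{A2} with $\sigma\le\sigma_0$, and for all $\tau\le\tau_0$.
\begin{enumerate}
\item[(i)] If $\rol<0<\rcbf$, then for all $K\ge1$,
\begin{align*}
\log\frac1{\alpha^*(K,\tau)}\asymp\frac1{\tau\sigma^2}.
\end{align*}
\item[(ii)] If $\rcbf<0<\rmax$, then for all $1\le K\le T/\tau$,
\begin{align*}
\log\frac1{\alpha^*(K,\tau)}\asymp\frac{\sqrt K}\sigma+\frac{K^2\tau}{\sigma^2}.
\end{align*}
\end{enumerate}
Moreover, if $\rcbf\ne0$ and $K$ is fixed, then $\alpha^*(K,\tau)\to0$ as $\tau\to0$ if and only if $\rcbf>0$.
\end{mythm}
\begin{proof}
Combine Propositions~\ref{prop:lower} and~\ref{prop:upper}, and note that $\alpha^*$ is nonincreasing in $K$.
\end{proof}

In case (i), history improves the exponent by at most a constant factor. In case (ii), frame-by-frame control has an exponent of order $1/\sigma+\tau/\sigma^2$. Within the range $\sigma\le\tau\le\tau_0$, dividing $\tau$ by a large enough constant therefore strictly \emph{increases} the optimal risk. A fast controller cannot imitate a slow one, because holding an input across frames already requires history. The exponent $1/(\tau\sigma^2)$, which no history can exceed in order by Proposition~\ref{prop:lower}(a), is recovered only when $K\tau\asymp1$. For a target risk $\alpha$ with $0<\log(1/\alpha)\le c/(\tau\sigma^2)$, the shortest sufficient history in case (ii) is
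\begin{align*}
K\asymp1+\min\Big\{\sigma^2\log^2(1/\alpha),\ \sigma\sqrt{\log(1/\alpha)/\tau}\Big\}.
\end{align*}

Conformal prediction provides only an error radius, and errors within that radius may be biased. To treat this situation, let the frames be estimates $\hat x_k$ that are arbitrary subject to $\|\hat x_k-x(t_k)\|\le E$. Let $E^*(K,\tau)$ be the supremum of those $E$ for which some deterministic controller with history $K$ is safe on $[0,T]$ for all $x_0\in\X_0$ and all such estimates.

\begin{mypro}\label{prop:radius}
There is $\tau_0>0$ such that, for $\tau\le\tau_0$ and $1\le K\le T/\tau$, we have $E^*(K,\tau)\asymp1$ if $\rol<0<\rcbf$, and $E^*(K,\tau)\asymp K\tau$ if $\rcbf<0<\rmax$.
\end{mypro}
\begin{proof}
See Appendix.
\end{proof}
That errors proportional to the hold time can be tolerated is the safety analogue of~\cite{sontag,clarke}. The new part is that no use of $K$ frames does better in order. In particular, suppose that each estimate is within $E$ of the state with conditional probability at least $1-\alpha_0$ given the past. A guarantee $(1-\alpha_0)^{\lceil T/\tau\rceil}$ of the form in~\cite{yang} then extends to tasks with $\rcbf<0<\rmax$ when $E\le c\tau$. When $E\ge C\tau$, no deterministic frame-by-frame controller has such a guarantee, even for $\alpha_0=0$.

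Finally, the necessity of a CBF for frame-by-frame control does not rely on \eqref{A1}. A standard averaging argument~\cite{kurtz} gives it under a much weaker condition.

\begin{mypro}\label{prop:tv}
Let $\rcbf<0$ and $\tau\le T$, and suppose that $\TV(P_x,P_{x'})\le\Lambda\|x-x'\|$ for some $\Lambda\ge1$. For every deterministic controller with $K=1$, there is a set of initial states of probability at least $e^{-C\Lambda}$, from each of which the system leaves $\mathcal C$ with probability at least $1-e^{C\Lambda}\sqrt\tau$. Hence $\liminf_{\tau\to0}\alpha^*(1,\tau)\ge e^{-C\Lambda}$.
\end{mypro}
\begin{proof}
See Appendix.
\end{proof}
This covers a Lipschitz sensor map with independent exponential noise on each ray, which is the noise model in the experiments of~\cite{yang}.

\section{Case Study}\label{sec:case}

We illustrate the two cases analytically, without simulations. A vehicle with position $p=(p_x,p_y)$ moves forward at unit speed and controls its lateral velocity, so that $\dot p_x=1$ and $\dot p_y=u\in[-1,1]$. We take $\X_0=[-1,0]\times[-2,2]$ and $T=5$.

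\textbf{Observation model:}
Each frame is the position plus independent Gaussian noise with covariance $\sigma^2I$.

\textbf{Entering a hallway:}
Let $h(p)=\max\{1/2-|p_y|,\,3-p_x\}$, which describes a hallway of unit width that begins at $p_x=3$. Under any open-loop input, some initial state has $|p_y(5)|\ge2$ and $p_x(5)\ge4$, so $\rol\le-1$. Under the feedback $u=-p_y$ saturated to $[-1,1]$, we have $p_x\le2$ for $t\le2$ and $|p_y|\le1/e$ for $t\ge2$. Hence $\rcbf\ge1/2-1/e>0$, and case (i) applies.

\textbf{Passing an obstacle:}
Let $h(p)=\|p-(2,0)\|-1$. Steering away from the axis at full rate gives $|p_y(t)|\ge t\ge p_x(t)$, so $\rmax\ge\sqrt2-1$. Now consider any Lipschitz feedback and initial states with $p_x(0)=0$. The value $p_y(2)$ is continuous in $p_y(0)$, nonpositive for $p_y(0)=-2$, and nonnegative for $p_y(0)=2$. Some trajectory thus passes through the center of the obstacle. Hence $\rcbf=-1$, and case (ii) applies.

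\textbf{Risk and results:}
Table~\ref{tab} lists the resulting orders. To see the mechanism, consider the rule $u=\operatorname{sign}(\hat p_y)$ for the obstacle. Its mean input has magnitude at most $|p_y|/\sigma$. In the averaged system obtained as $\tau\to0$, every initial state with $|p_y(0)|\le e^{-3/\sigma}/2$ still has $|p_y|\le1/2$ when it reaches $p_x=2$, and collides. In contrast, suppose that the vehicle chooses a side from the first frame and keeps it. It then collides only if the lateral error of that frame exceeds $2-\sqrt2$ in the wrong direction, which has probability at most $e^{-1/(6\sigma^2)}$. By Theorem~\ref{thm:main}, for small $\sigma$ and $\tau$, this single remembered frame is safer than every frame-by-frame controller.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & Hallway & Obstacle\\\hline
$\log(1/\alpha^*)$ for $K=1$, $\tau\le\sigma$ & $1/(\tau\sigma^2)$ & $1/\sigma$\\
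$\log(1/\alpha^*)$ for $K=1$, $\tau\ge\sigma$ & $1/(\tau\sigma^2)$ & $\tau/\sigma^2$\\
$\log(1/\alpha^*)$ for $K=\lfloor T/\tau\rfloor$ & $1/(\tau\sigma^2)$ & $1/(\tau\sigma^2)$\\
Tolerable error $E^*$ & $1$ & $K\tau$
\end{tabular}
\caption{Orders of the optimal risk exponent and of the tolerable error, for small $\sigma$ and $\tau$.}
\label{tab}
\end{table}

\section{Conclusion}
We determined the order of the optimal risk exponent of perception-based control with finite history, for finite-horizon control-affine tasks and accurate sensors that satisfy \eqref{A1} and \eqref{A2}. With a CBF of positive margin, one frame at a time is order-optimal. When the best CBF margin is negative, no frame rate drives the risk to zero at a fixed history length.

Our constants depend on the horizon and the dimension and are not optimized, and the plan library can be exponentially large in $n$. We did not treat zero margins, process disturbances, or closeness to a nominal controller. It would also be interesting to find the analogous law for controllers with a bounded number of persistent internal states.

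\section{Appendix}

We use three elementary facts.

(F1) Let $x,z$ solve \eqref{eq:system} from the same initial state with inputs $u,v$, and let $t\le2T$. If $\|\int_0^s(u-v)\|\le d$ for all $s\le t$, then $\|x(s)-z(s)\|\le Cd$ for all $s\le t$. Indeed, $x-z=\int(F(x,u)-F(z,u))+\int g(z)(u-v)$. Integration by parts bounds the last term by $Cd$, and Gr\"onwall's inequality applies.

(F2) If $\nu\in\R^n$ satisfies $\E e^{\theta^\top\nu}\le e^{s^2\|\theta\|^2/2}$ for all $\theta$, then $\E e^{a\|\nu\|}\le2^ne^{na^2s^2/2}$ for $a\ge0$. This follows by bounding $\|\nu\|$ by the largest of the $2^n$ sums $\sum_i\pm\nu_i$.

(F3) Assume \eqref{A1}, and fix a deterministic controller and an initial state. Let $\mathbb P$ be the closed-loop law of the first $M$ frames, and let $\mathbb Q:=\bigotimes_{k<M}P_{\tilde z_k}$. If $\max_k\|x(t_k)-\tilde z_k\|\le d$ for all strings in a set $G$, then
\begin{align*}
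\mathbb P(G)\ge\mathbb Q(G)^2\exp(-MAd^2/\sigma^2).
\end{align*}
Indeed, the Cauchy--Schwarz inequality gives
\begin{align*}
\mathbb Q(G)^2\le\mathbb P(G)\;\E_{\mathbb P}\prod_{k<M}\mathbf 1\{\|x(t_k)-\tilde z_k\|\le d\}\Big(\frac{dP_{\tilde z_k}}{dP_{x(t_k)}}(y_k)\Big)^2.
\end{align*}
Since $x(t_k)$ depends only on earlier frames, we can integrate out $y_{M-1},\dots,y_0$ in turn using \eqref{A1}.

\medskip
\emph{Proof of Lemma~\ref{lem:cbf}}:
Let $b$ be a CBF with margin $r$. Each point of the compact set $Z:=\{b=0\}\cap([0,T]\times\X)$ has a neighborhood on which some constant input gives $\dot b>0$. Since $\U$ is convex and $F$ is affine in $u$, a smooth partition of unity gives a Lipschitz feedback with $\dot b>0$ on $Z$. Along its trajectories from $\X_0$, the function $b$ cannot have a first zero, because $\dot b\le0$ at such a time. These trajectories thus have margin at least $r$.

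Conversely, let $\kappa$ have margin larger than $r$ on $\X_0$. Extend it by a constant input outside $[0,T]$ and mollify it in $(t,x)$. The mollifications take values in $\U$, have the same Lipschitz constant in $x$, and converge to $\kappa$ in $L^1([0,T];C(\X))$. By Gr\"onwall's inequality their trajectories converge uniformly, so we may assume that $\kappa$ is smooth. Let $\Phi_t$ be its flow. The margin exceeds $r$ on an open neighborhood $\mathcal N$ of $\X_0$. Choose a smooth $\chi$ that equals $1$ on $\X_0$ and $-T-1$ outside $\mathcal N$, and set $b(t,x):=\chi(\Phi_t^{-1}(x))+t$. Then $\dot b=1$ under $\kappa$. Also, $b(t,x)\ge0$ implies $\Phi_t^{-1}(x)\in\mathcal N$ and hence $h(x)\ge r$. So $b$ is a CBF with margin $r$.

The two inequalities hold because every input signal is a Lipschitz feedback, and every feedback generates an input signal from each initial state.

\medskip
\emph{Proof of Lemma~\ref{lem:ball}}:
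We use that $Q(G)\ge e^{-\KL(\mu\|Q)}$ for any law $\mu$ with $\mu(G)=1$.

\emph{Step 1: Rounding.} Partition the closed unit ball of $\R^m$ into $M$ Borel cells of diameter at most $1/4$. We claim the following. For $i=1,\dots,N$, let $Q_i,\mu_i$ be laws on a space $\Omega_i$ with $\KL(\mu_i\|Q_i)<\infty$. Let $X_i:\Omega_i\to\R^m$ have mean zero and norm at most $1$ under $\mu_i$. Then there is a law $\mu$ on $\prod_i\Omega_i$ under which all partial sums of the $X_i$ have norm at most $4m+1$, and
\begin{align*}
\KL\Big(\mu\,\Big\|\bigotimes\nolimits_iQ_i\Big)\le\sum_i\KL(\mu_i\|Q_i)+3N\log M.
\end{align*}
We use induction on $N$, the case $N=1$ being trivial. For each cell $e$ with $q_{ie}:=\mu_i(X_i\in e)>0$, let $\mu_{ie}$ be the conditional law, let $v_{ie}$ be the conditional mean of $X_i$, and let $a_{ie}:=\KL(\mu_{ie}\|Q_i)$ be its cost. Then $\sum_eq_{ie}v_{ie}=0$ and
\begin{align*}
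\sum_eq_{ie}a_{ie}=\KL(\mu_i\|Q_i)-\sum_eq_{ie}\log q_{ie}\le\KL(\mu_i\|Q_i)+\log M.
\end{align*}
Call an index $i$ fixed once its weight vector $q_i$ is concentrated on one cell. For $j=1,\dots,N$ in turn, replace the weights of the non-fixed indices $i\le j$ by an optimal vertex of the linear program
\begin{align*}
\text{minimize }\sum_{i\le j}\sum_eq_{ie}a_{ie}\quad\text{over probability vectors }q_i\text{ with }\sum_{i\le j}\sum_eq_{ie}v_{ie}=0.
\end{align*}
The current weights are feasible, so the total cost never increases. There is one equality constraint per non-fixed index, and there are $m$ further ones. At a vertex, at most $m$ indices $i\le j$ therefore remain non-fixed. After stage $N$, fix the remaining indices at their cheapest cells.

Let $e(i)$ be the chosen cells. Their total cost is at most $\sum_i\KL(\mu_i\|Q_i)+N\log M$. Among the first $j$ indices, the final weights differ from those after stage $j$ in at most $m$ places, so $\|\sum_{i\le j}v_{ie(i)}\|\le2m$ for every $j$. Under $\mu_{ie(i)}$, the residual $X_i-v_{ie(i)}$ has mean zero and norm at most $1/4$. Group consecutive indices into pairs, with possibly one singleton, and apply the induction hypothesis to twice the sums of residuals in these groups. There are $\lceil N/2\rceil\le2N/3$ groups, which gives the claimed entropy bound. The partial sums of the $X_i$ have norm at most $2m+(4m+1)/2+1/4\le4m+1$.

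\emph{Step 2: One long block.} Let $X_1,\dots,X_B$ be independent with joint law $Q$, mean zero, and norm at most $1$. Let $S$ be their sum, and let $G$ be the event that all partial sums have norm at most $3\sqrt B$. We claim that there is a law $\mu$ with
\begin{align}\label{eq:block}
\mu(G)=1,\qquad\E_\mu S=0,\qquad\KL(\mu\|Q)\le\log2.
\end{align}
Put $\varphi(\theta):=\log\E e^{\theta^\top S}\ge0$ and $I(\theta):=\E[\mathbf 1_Ge^{\theta^\top S}]$. The tilted law $Q^\theta:=e^{\theta^\top S-\varphi(\theta)}Q$ is a product law, and its marginals satisfy $\sum_i\KL(Q_i\|Q_i^\theta)=\varphi(\theta)$ because $\E S=0$.

Suppose that $\varphi(\theta)\le\log2$. By the Pinsker and Cauchy--Schwarz inequalities, the norms of the tilted means sum to at most $\sqrt{2B\log2}$. By Kolmogorov's maximal inequality, the recentered partial sums stay within $\sqrt{2B}$ with $Q^\theta$-probability at least $1/2$. Thus $Q^\theta(G)\ge1/2$, and $I(\theta)\ge e^{\varphi(\theta)}/2$. If instead $\varphi(\theta)>\log2$, choose $s\in(0,1)$ with $\varphi(s\theta)=\log2$. Then $I(s\theta)\ge1\ge I(0)$, and convexity gives $I(\theta)\ge1$. Hence $I\ge1/2$ everywhere.

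Let $\theta_k$ minimize $\log I(\theta)+\|\theta\|^2/(2k)$. Comparison with $\theta=0$ gives $\|\theta_k\|^2\le2k\log2$. Under $\mu_k:=\mathbf 1_Ge^{\theta_k^\top S}Q/I(\theta_k)$, the mean of $S$ is $-\theta_k/k\to0$, and $\KL(\mu_k\|Q)=-\|\theta_k\|^2/k-\log I(\theta_k)\le\log2$. The densities are therefore uniformly integrable and have a weak limit point in $L^1(Q)$. It satisfies \eqref{eq:block}, since $S$ is bounded and relative entropy is lower semicontinuous.

\emph{Step 3: Independent vectors.} Suppose that the $D_j$ are independent. Split them into blocks of length $B:=\lceil R^2\rceil$, padding with zeros. Apply Step 2 to each block, and then Step 1 to the block sums divided by $3\sqrt B$. We obtain a law of relative entropy at most $(\log2+3\log M)\lceil N/B\rceil$ under which all partial sums have norm at most $3\sqrt B(4m+2)$. This proves the lemma for independent vectors.

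\emph{Step 4: The general case.} Let $\bar D_j$ be the conditional mean of $D_j$ given all $Y_i$ with even $i$. Both $\bar D_{2i}$ and $\bar D_{2i+1}$ are functions of $Y_{2i}$ alone. The sums $\bar D_{2i}+\bar D_{2i+1}$ are thus independent, with mean zero and norm at most $2$. Given the even variables, the sums $(D_{2i-1}-\bar D_{2i-1})+(D_{2i}-\bar D_{2i})$ are functions of distinct odd variables, with mean zero and norm at most $4$. Here terms outside the index range are zero. Apply Step 3 to the first sequence, apply it conditionally to the second, and multiply the probabilities. Incomplete pairs change a partial sum by at most $3$.

\medskip
\emph{Proof of Proposition~\ref{prop:feedback}}:
Take $H_0\le\min\{1,T\}$. Divide time into $N:=\lceil T/H\rceil$ blocks $[jH,(j+1)H)$, and extend the controller by a constant input after $T$. Let $Y_j$ be the string of $K$ frames in block $j$, and let $Y_{-1}$ be a dummy variable. The average input over block $j$ is a function $\bar u_j(Y_{j-1},Y_j)\in\U$.

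\emph{Step 1: Smoothing.} For $z\in\R^n$, let $\mathcal M_z$ be the law of the string obtained by drawing one offset $\zeta$ uniformly from $[-aH,aH]^n$ and then $K$ independent frames from $P_{z+\zeta}$. The constant $a$ is chosen below. Define
\begin{align*}
\phi_j(z,z'):=\iint\bar u_j(Y,Y')\,\mathcal M_z(dY)\,\mathcal M_{z'}(dY')\in\U.
\end{align*}
Comparing two shifted cubes gives $\TV(\mathcal M_z,\mathcal M_{z'})\le\sqrt n\|z-z'\|/(2aH)$. Under \eqref{A1}, using the same offset and Pinsker's inequality also gives $\TV(\mathcal M_z,\mathcal M_{z'})\le\sqrt{AK}\|z-z'\|/\sigma$. So every $\phi_j$ is $\Lambda$-Lipschitz in each argument, where $\Lambda\le C/(aH)$ with $C$ independent of $a$. Under \eqref{A1}, also $\Lambda\le C\sqrt K/\sigma$.

\emph{Step 2: Removing the memory.} Let $\Psi_s(z,v)$ be the state reached from $z$ after time $s\le H$ under the constant input $v$. By Gr\"onwall's inequality, $\Psi_s(z,v)-z$ is $C_0H$-Lipschitz in each of $z$ and $v$, where $C_0$ depends only on the task. Choose $a$ and $H_0$ so that $C_0H\Lambda\le1/16$ and $C_0H\le1/16$. By the contraction principle, the equation
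\begin{align}\label{eq:implicit}
z'=\Psi_H\big(z,\phi_j(z,z')\big)
\end{align}
has a unique solution $z'=Z_j(z)$. The map $Z_j$ has Lipschitz constant at most $(1+2/16)/(1-1/16)\le2$, so $v_j(z):=\phi_j(z,Z_j(z))$ is $3\Lambda$-Lipschitz. The map $\Gamma_{j,s}(z):=\Psi_s(z,v_j(z))$ is then the identity plus a $1/4$-Lipschitz map. It is thus a bijection of $\R^n$ with a $4/3$-Lipschitz inverse. Define
\begin{align*}
\kappa(jH+s,x):=v_j\big(\Gamma_{j,s}^{-1}(x)\big),\qquad0\le s<H.
\end{align*}
This is a Lipschitz feedback with constant $4\Lambda$. Its trajectory $z$ from $x_0$ passes through $z^0:=x_0$ and $z^{j+1}:=Z_j(z^j)$ at the block boundaries, and uses the constant input $v_j(z^j)=\phi_j(z^j,z^{j+1})$ on block $j$.

\emph{Step 3: Tracking.} Draw the strings $Y_j\sim\mathcal M_{z^{j+1}}$ independently, so that the frames of each block are taken near the state of $z$ at the \emph{end} of that block. Then $D_j:=\bar u_j(Y_{j-1},Y_j)-v_j(z^j)$ has mean zero and norm at most the diameter of $\U$. By Lemma~\ref{lem:ball}, the set $G$ of strings on which all partial sums of the $D_j$ have norm at most $CR$ has probability at least the right side of \eqref{eq:Gprob}. On $G$, the integral of the difference between the controller's input and the input of $z$ never exceeds $CRH$ in norm. By (F1), $\|x(t)-z(t)\|\le CRH$ for all $t\le NH$.

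The probability of $G$ is an average over the offsets, so it is at least as large for some fixed offsets $\zeta_j$. Set $\tilde z_k:=z^{j+1}+\zeta_j$ for each frame $k$ in block $j$. This gives \eqref{eq:Gprob}. Since $\|\tilde z_k-z(t_k)\|\le(\bar F+a\sqrt n)H$, we also obtain \eqref{eq:Gclose}.

\medskip
\emph{Proof of Proposition~\ref{prop:lower}}:
The risk of a randomized controller is an average over its seed, so it suffices to treat deterministic controllers. Put $J:=1/(\tau\sigma^2)\ge1$.

(a) Fix $x^*\in\X_0$, and let $\mathbb Q$ draw all frames independently from $P_{x^*}$. Each string determines an input signal, under which some initial state has margin at most $\rol<0$. The margin is $L_he^{LT}$-Lipschitz in the initial state, and $\X_0$ is convex. So this input is unsafe for at least a fraction $c$ of $\X_0$. Let $G_{x_0}$ be the set of strings that are unsafe from $x_0$. By Fubini's theorem, the mean of $\mathbb Q(G_{x_0})$ over $x_0$ is at least $c$. Apply (F3) with $d$ equal to the diameter of $\X$ and $M\le2T/\tau$, and then Jensen's inequality. The risk is at least $c^2e^{-CJ}$, which proves (a).

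(b) Note that $\sqrt{HJ}=\sqrt K/\sigma\ge1$ and $H^2J=K^2\tau/\sigma^2$. If $H$ exceeds a fixed threshold $H_0$, the claim follows from (a) because $\rol\le\rcbf$. Otherwise, apply Proposition~\ref{prop:feedback} with $R^2:=\max\{1,(H^3J)^{-1/2}\}$. This choice gives
\begin{align}\label{eq:R}
\frac1{HR^2}\le\sqrt{HJ},\qquad(RH)^2J\le H^2J+\sqrt{HJ},\qquad RH\le H^{1/4}.
\end{align}
We may thus take $H_0$ so small that the bound $CRH$ in \eqref{eq:Gclose} is less than $|\rcbf|/(2L_h)$.

By Lemma~\ref{lem:cbf}, some initial state has margin at most $\rcbf$ under $\kappa$. By Gr\"onwall's inequality, all initial states within distance $e^{-C\sqrt{HJ}}$ of it have margin at most $\rcbf/2$. Since $\X_0$ is convex with nonempty interior, these states have probability at least $e^{-C\sqrt{HJ}}$. From each of them, every string in the corresponding set $G$ is unsafe by \eqref{eq:Gclose}. By (F3), \eqref{eq:Gprob}, and \eqref{eq:R},
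\begin{align*}
\mathbb P(G)\ge\exp\Big(-C\Big(1+\frac1{HR^2}+(RH)^2J\Big)\Big)\ge\exp\big(-C(\sqrt{HJ}+H^2J)\big).
\end{align*}
Multiplying the two probabilities proves (b).

\medskip
\emph{Proof of Lemma~\ref{lem:density}}:
No constant in this proof depends on $\epsilon$. We omit the time argument when it equals $s_j$. Direct differentiation in $x$ gives $\|\nabla\log w_i\|\le\lambda$ and $\|\nabla^2\log w_i\|\le\lambda^2$. It follows that $\|\nabla\log W\|\le\lambda$ and $\|\nabla^2\log W\|\le2\lambda^2$, and hence
\begin{align}\label{eq:deriv}
\|\nabla\pi_i\|\le2\lambda\pi_i,\qquad\|\nabla^2\pi_i\|\le7\lambda^2\pi_i.
\end{align}

Fix $x'\in\R^n$. Let $x_i$ be the state at time $s_j$ that $u_i$ carries to $x'$ at time $s_{j+1}$, so that $\|x_i-x'\|\le\bar FH$. Under the input $u_i$, the distance to $z_i$ grows at exponential rate at most $L$, so $w_i$ does not decrease. Therefore
\begin{align}\label{eq:mono}
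\sum_iW(x_i)\pi_i(x_i)=\sum_iw_i(x_i)\le W(s_{j+1},x')=:W^+.
\end{align}
Let $a_i:=\Prob(i_j=i\mid x(s_j)=x_i)$. By Liouville's formula, the flow of each plan over one hold has Jacobian determinant at least $e^{-nLH}$. Hence $\rho_{j+1}(x')\le e^{nLH}\sum_i\rho_j(x_i)a_i$, and it suffices to prove
\begin{align}\label{eq:goal}
\sum_iW(x_i)a_i\le e^{C_1\epsilon\lambda H}W^+.
\end{align}

Since $\ell\le K-\ell+1$, the frames averaged at $s_j$ are taken after the preceding decision, and they do not affect the input before $s_j$. We condition on the path up to $s_j$. These frames are then independent and are taken at states within $\epsilon\bar FH$ of $x(s_j)=x_i$. By \eqref{A2},
\begin{align*}
\bar x_j=x_i+d+\nu,\qquad\|d\|\le\epsilon\bar FH,\qquad\E\nu=0,\qquad\E e^{\theta^\top\nu}\le e^{\bar\sigma^2\|\theta\|^2/2},
\end{align*}
where $d$ is determined by the path. The number $a_i$ is an average of $\E\pi_i(\bar x_j)$ over such paths, so we may bound this expectation for each path.

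\emph{Case 1: $H\ge\bar\sigma/\epsilon$.} Here $\lambda^2\bar\sigma^2=\epsilon\lambda H\ge1$. By \eqref{eq:deriv} and (F2),
\begin{align*}
\E\pi_i(\bar x_j)\le\pi_i(x_i)\,e^{2\epsilon\lambda\bar FH}\,2^ne^{2n\lambda^2\bar\sigma^2}\le\pi_i(x_i)\,e^{C\epsilon\lambda H}.
\end{align*}
Together with \eqref{eq:mono}, this gives \eqref{eq:goal}.

\emph{Case 2: $H<\bar\sigma/\epsilon$.} Here $\lambda\bar\sigma=\epsilon^3$ and $\lambda H\le\epsilon^2$. The relative effect of the noise on each $a_i$ may be much larger than $\lambda H$, so we show that it cancels in the sum. Define
\begin{align*}
R_i(x):=\pi_i(x)-\pi_i(x')-\nabla\pi_i(x')^\top(x-x').
\end{align*}
Then $\sum_iR_i=0$, and \eqref{eq:deriv} gives $|R_i(x)|\le4\lambda^2\|x-x'\|^2e^{2\lambda\|x-x'\|}\pi_i(x')$. Since $\nu$ has mean zero,
\begin{align}\label{eq:expand}
\E\pi_i(\bar x_j)=\pi_i(x_i)-R_i(x_i)+\nabla\pi_i(x')^\top d+\E R_i(\bar x_j).
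\end{align}
The two middle terms are each at most $C\epsilon\lambda H\pi_i(x')$ in absolute value.

Let $\bar x'$ be the mean of the estimates from $\ell$ independent frames taken at $x'$, and put $b_i:=\E R_i(\bar x')$. The law of $\bar x'$ does not depend on $i$, so $\sum_ib_i=0$. By (F2) and $\lambda(\bar\sigma+H)\le1$,
\begin{align*}
|b_i|\le C\lambda^2\bar\sigma^2\pi_i(x')\le C\epsilon\pi_i(x'),\qquad\E R_i(\bar x_j)^2+\E R_i(\bar x')^2\le C\lambda^4(\bar\sigma+H)^4\pi_i(x')^2.
\end{align*}
For any laws $\mu,\mu'$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\KL(\mu\|\mu')$ give
\begin{align*}
|\E_\mu R_i-\E_{\mu'}R_i|^2\le2\,\KL(\mu\|\mu')\,(\E_\mu R_i^2+\E_{\mu'}R_i^2).
\end{align*}
The frames behind $\bar x_j$ are taken within $2\bar FH$ of $x'$. By \eqref{A1}, the relative entropy between the laws of $\bar x_j$ and $\bar x'$ is thus at most $\ell A(2\bar FH)^2/\sigma^2=CH^2/\bar\sigma^2$. Using $\bar\sigma+H\le2\bar\sigma/\epsilon$, we obtain
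\begin{align*}
|\E R_i(\bar x_j)-b_i|\le C\frac H{\bar\sigma}\lambda^2(\bar\sigma+H)^2\pi_i(x')\le C\epsilon\lambda H\pi_i(x').
\end{align*}
By \eqref{eq:expand}, we have $a_i\le\pi_i(x_i)+b_i+C\epsilon\lambda H\pi_i(x')$. We also have $|W(x_i)-W(x')|\le C\lambda HW(x')$. Using \eqref{eq:mono} and $\sum_ib_i=0$, we conclude that
\begin{align*}
\sum_iW(x_i)a_i&\le W^++\sum_i\big(W(x_i)-W(x')\big)b_i+C\epsilon\lambda HW(x')\\
&\le W^++C\epsilon\lambda HW(x').
\end{align*}
Finally, $W(x')\le e^{\lambda\bar FH}\sum_iw_i(x_i)\le CW^+$, which proves \eqref{eq:goal}.

\medskip
\emph{Proof of Proposition~\ref{prop:upper}}:
(a) By Lemma~\ref{lem:cbf}, we can fix a Lipschitz feedback $\kappa$ with margin at least $\rcbf/2$ on $\X_0$. Apply $u(t):=\kappa(t,\hat x_k)$ on $[t_k,t_{k+1})$, and let $e_k:=\hat x_k-x(t_k)$. If $z$ is the trajectory of $\kappa$ from the same initial state, Gr\"onwall's inequality gives
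\begin{align}\label{eq:gron}
\max_{t\le T}\|x(t)-z(t)\|\le C\tau\Big(1+\sum_{t_k<T}\|e_k\|\Big).
\end{align}
For small $\tau_0$, a failure thus requires $\sum_k\|e_k\|\ge c_1/\tau$ for a constant $c_1>0$. There are at most $2T/\tau$ frames. Applying (F2) conditionally to each of them, Markov's inequality bounds the risk by
\begin{align*}
\exp\big((-c_1a+2Tn\log2+Tna^2\sigma^2)/\tau\big)
\end{align*}
for any $a\ge0$. Choose $a:=c_1/(2Tn\sigma^2)$ and take $\sigma_0$ small.

(b) Let $H_0:=\min\{T,\gamma/(4\bar F)\}$ and $\tau_0\le H_0$. We may assume $H\le H_0$. Otherwise we use only $\lfloor H_0/\tau\rfloor\ge cK$ frames, which changes the claimed exponent by a constant factor. Fix $\epsilon\le1/2$ so that $2\epsilon\bar FT\le\eta$ and $2C_1\epsilon T\le\eta$, and apply the controller \eqref{eq:controller}.

The state $x(s_0)$ has density at most $C$. Since $s_0\le\epsilon H$, it lies within $2\eta$ of some $z_i(s_0)$, so $W(s_0,x(s_0))\ge e^{-1-2\lambda\eta}$. Hence $\rho_0\le Ce^{2\lambda\eta}W(s_0,\cdot)$. Consecutive decisions are between $H/2$ and $H$ apart. At most $2T/H$ applications of Lemma~\ref{lem:density} thus give
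\begin{align*}
\rho_j\le Ce^{3\lambda\eta}W(s_j,\cdot)\qquad\text{for all }s_j\le T.
\end{align*}
At distance more than $\gamma$ from every $z_i(s_j)$, we have $W\le Ce^{-\lambda\gamma e^{-LT}}=Ce^{-4\lambda\eta}$. Integrating over $\X$ yields
\begin{align}\label{eq:far}
\Prob\Big(\min_i\|x(s_j)-z_i(s_j)\|>\gamma\Big)\le Ce^{-\lambda\eta}.
\end{align}
For each multiple of $\gamma/(4\bar F)$ in $[0,T]$, select a decision time in $[0,T]$ within $H$ of it. This selects at most $C$ times, and every $t\in[0,T]$ is within $\gamma/(2\bar F)$ of one of them. If the event in \eqref{eq:far} occurs at none of the selected times, then $x(t)$ is always within $2\gamma$ of some $z_i(t)$ and is safe. So the risk is at most $Ce^{-\lambda\eta}$.

In both cases of \eqref{eq:lambda}, we have $\lambda\ge\epsilon^4\max\{1/\bar\sigma,H/\bar\sigma^2\}$. Since $\ell\ge\epsilon K$, this gives $\lambda\ge c(\sqrt K/\sigma+K^2\tau/\sigma^2)$. For small $\sigma_0$, the prefactor $C$ is absorbed into the exponent.

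\medskip
\emph{Proof of Proposition~\ref{prop:radius}}:
In both cases $\rol<0$. Reporting a constant estimate $x^*\in\X_0$ makes any deterministic controller open-loop, so $E^*$ is at most the diameter of $\X$. If $\rcbf>0$, then \eqref{eq:gron} gives $E^*\ge c$ for small $\tau_0$.

Now let $\rcbf<0<\rmax$. If $H$ exceeds a fixed threshold, the diameter bound already gives $E^*\le CH$. Otherwise, apply Proposition~\ref{prop:feedback} with $R=1$ to the exact sensor, for which $P_x$ is the point mass at $x$. Take $x_0$ with margin at most $\rcbf$ under $\kappa$. By \eqref{eq:Gprob}, the string $(\tilde z_k)$ itself belongs to $G$. By \eqref{eq:Gclose}, its errors are at most $CH$, and it causes a failure when the threshold is small. Hence $E^*\le CH$.

Conversely, use the plans of Section~\ref{sec:controller}. Once every $K$ frames, select the plan nearest to the current estimate, and follow it for time $H$. Let $d(t)$ be the distance from the state to the selected plan. We have $d(0)\le\eta+2E$. The quantity $e^{-Lt}d(t)$ does not increase between selections, and it increases by at most $2E$ at each selection. Therefore $d(t)\le e^{LT}(\eta+2E(1+T/H))$, which is at most $2\gamma$ when $E\le cH$.

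\medskip
\emph{Proof of Proposition~\ref{prop:tv}}:
Let $\bar u_k(y)$ be the average input on $[t_k,t_{k+1})$ when $y_k=y$. On this interval, set $\kappa(t,x):=\int\bar u_k\,dP_x$. This is a Lipschitz feedback with constant $C\Lambda$. As in the proof of Proposition~\ref{prop:lower}, the initial states with margin at most $\rcbf/2$ under $\kappa$ have probability at least $e^{-C\Lambda}$. Fix one of them, and let $z$ be its trajectory under $\kappa$.

In closed loop, the vectors $\bar u_k(y_k)-\kappa(t_k,x(t_k))$ are bounded martingale differences. Let $S$ be $\tau$ times the largest norm of their partial sums. Doob's inequality gives $\E S\le C\sqrt\tau$. For $t\le T$,
\begin{align*}
\Big\|\int_0^t\big(u(s)-\kappa(s,z(s))\big)ds\Big\|\le S+C\Lambda\tau+C\Lambda\int_0^t\|x(s)-z(s)\|\,ds.
\end{align*}
By (F1) and Gr\"onwall's inequality, $\max_{t\le T}\|x(t)-z(t)\|\le e^{C\Lambda}(S+\tau)$. By Markov's inequality, this is less than $|\rcbf|/(2L_h)$ with probability at least $1-e^{C\Lambda}\sqrt\tau$, and in that event $x$ leaves $\mathcal C$. Averaging over the seed gives the statement about $\alpha^*$.

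\end{document}
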